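# One Eigenfunction per Task Can Be Enough for Multitask Learning in a Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

***Abstract*— Eigenfunction-based multitask learning keeps the top $m$ empirical eigenfunctions of each of $T$ tasks and fits all tasks in their span. When the tasks have a common input distribution, these functions estimate the same $m$ population eigenfunctions, so the approximation error might be expected to stall at the $(m+1)$th eigenvalue. We show that the sampling errors of the leading eigenfunctions supply the later ones. For a kernel bounded between two positive constants and any common input distribution, one eigenfunction per task approximates the unit ball of the reproducing kernel Hilbert space (RKHS) to squared error $O(\lambda)$ with high probability. Up to logarithms, it suffices that $T$ exceed the effective dimension at level $\lambda$ and that the total sample size exceed $1/\lambda$. For a continuous kernel with positive diagonal on a compact space, the same holds with a fixed number of eigenfunctions per task, depending on the kernel and the distribution. For Sobolev kernels, densities bounded above and below, and $m$ between a constant and the task size, the $mT$ local eigenfunctions match the best $mT$-dimensional subspace up to logarithms. These results extend to different input distributions with bounded density ratios when the tasks are not too large, and an example shows that this size restriction is needed. In the Sobolev setting, they determine up to logarithms how many eigenfunctions each task must keep for a shared function to be learned at the pooled minimax rate.**

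***Index Terms*— Distributed principal component analysis, eigenfunction-based learning, kernel approximation, multitask learning.**

## I. Introduction

Multitask learning is most useful when there are many related tasks and each has few samples. Classical methods couple the tasks through shared parameters [1] or shared features [2]. Tian *et al.* [3] proposed coupling them through eigenfunctions. In their eigenfunction-based multitask learning (EMTL) method, each of $T$ tasks computes the top $m$ eigenfunctions of its empirical integral operator from its own $n$ inputs. The $mT$ functions form one dictionary, in which a shared predictor and sparse task-specific corrections are fitted.

The method rests on the premise that the eigenfunctions of one task carry information for the others. The stability analysis in [3] concerns the gap between training and test errors and leaves this premise unproved. There is a reason to doubt it. Suppose that all tasks have the same input distribution, whose integral operator has eigenpairs $(\lambda_j,\phi_j)$. If every task knew $\phi_1,\dots,\phi_m$ exactly, the dictionary would have dimension $m$. Its squared approximation error would be $\lambda_{m+1}$ for every $T$.

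In this paper, we prove that estimated eigenfunctions make a far better dictionary than exact ones. To first order, the top empirical eigenfunction of task $t$ is

$$\phi_1+\frac1{\sqrt n}\sum_{j\ge2}\frac{\sqrt{\lambda_1\lambda_j}}{\lambda_1-\lambda_j}\,g_{tj}\,\phi_j$$

with centered random coefficients $g_{tj}$. The sum resembles a random sketch of the whole operator, and the factor $n^{-1/2}$ does not affect a span. This is only a heuristic, because we need accuracies that can be much smaller than the remainder of the expansion. Our proofs instead control the remainder in every direction $f$ relative to the $L^2$ norm of $f$.

Under bounded density ratios and the kernel conditions of Section III-C, we obtain four results.

1. A bounded number of eigenfunctions per task yields squared error $O(\lambda)$, apart from a heterogeneity factor, once $T$ exceeds the effective dimension and $nT$ exceeds the maximal leverage, up to logarithms. For kernels bounded below by a positive constant, that number is one (Theorem 1).
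2. For Sobolev-type kernels with $\lambda_j\asymp j^{-\alpha}$ and $m$ between a constant and $n$, the error is $(mT)^{-\alpha}$ up to logarithms, which is optimal. No eigengap is assumed. If the input distributions differ, we require $n\lesssim mT$ up to logarithms (Theorem 2).
3. In that setting, $m\approx(nT)^{1/(\alpha+1)}/T$ is necessary and, up to logarithms, sufficient for learning a shared function at the pooled minimax rate (Theorem 3).
4. With different input distributions, more data per task can make the dictionary worse. For $m=1$, the heterogeneity factor in Theorem 1 is sharp up to logarithms (Theorem 4).

Section II discusses earlier work, and Section III describes the method and our assumptions. Section IV proves Theorems 1–3. Section V treats specific kernels and proves Theorem 4. Section VI concludes.

## II. Related Work

Learning with the empirical eigenfunctions of a single sample was studied by Zwald *et al.* [4] and Guo and Zhou [5]. Tian *et al.* [3] pooled such functions across tasks. They kept ten per task on the School data set, a number selected by validation.

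Pooling local eigenvectors is also standard in distributed principal component analysis (PCA). Garber *et al.* [6] and Fan *et al.* [7] combined local leading eigenspaces to estimate a population eigenspace of the same dimension. Balcan *et al.* [8] gave an interactive protocol for kernel PCA. Recent work treats heterogeneous or contaminated sources [9], [10]. In [6] and [7], local estimation error is noise to be averaged out. Here it is the source of all directions beyond the first $m$. We know of no earlier guarantee that the span of local top-$m$ eigenfunctions approximates on the order of $mT$ population eigenfunctions.

The closest guarantees concern randomized kernel approximation. Up to logarithms, uniform Nyström sampling reaches accuracy $\lambda$ with as many centers as the maximal leverage [11]. Leverage-score sampling [11], [12] and dense random sketches [13] reduce this number to the effective dimension, which can be much smaller. Related results include the randomized range finder [14] and recovery from random samples [15]. Theorem 1 reaches the effective dimension, up to logarithms, using only ordinary kernel PCA within each task.

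Several of our tools come from earlier work. Resolvent expansions of empirical eigenprojections appear in [16] and [17], and relative perturbation bounds in [18]. Removing terms of high leverage follows the ideas of [19] and [20]. Theorem 1(b) uses the small-ball method [21]. The proof of Theorem 3 follows the usual analysis of a dense plus sparse estimator [22].

## III. Pooled Eigenfunction Method

### A. Local Eigenfunctions

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable RKHS $\mathcal H$. Write $K_x=K(\cdot,x)$. The symbol $\|\cdot\|$ denotes the RKHS norm or the operator norm, $\|\cdot\|_2$ the Hilbert–Schmidt norm, and $\|\cdot\|_\rho$ the $L^2(\rho)$ norm.

Task $t$ has inputs $x_{t1},\dots,x_{tn}$ drawn from $\rho_t$. All $N=nT$ inputs are independent. Define

$$L_t=\int K_x\otimes K_x\,d\rho_t,\qquad \hat L_t=\frac1n\sum_iK_{x_{ti}}\otimes K_{x_{ti}},\qquad \Delta_t=\hat L_t-L_t .$$

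Let $\rho$, $L$, and $\hat L$ be the averages of $\rho_t$, $L_t$, and $\hat L_t$ over tasks, so that $\langle f,Lf\rangle=\|f\|_\rho^2$. The eigenpairs of $L$ are $(\lambda_j,\phi_j)$, in decreasing order. Eigenfunctions have unit RKHS norm unless stated otherwise, and hence are bounded by one.

A unit eigenvector $u$ of the Gram matrix of task $t$, with eigenvalue $n\hat\lambda>0$, gives the eigenfunction $(n\hat\lambda)^{-1/2}\sum_iu_iK_{x_{ti}}$ of $\hat L_t$.

### B. Learning Algorithm

Let $\Phi_1,\Phi_2,\dots$ list the top $m$ eigenfunctions of all tasks, with ties broken arbitrarily and zero eigenvalues omitted. Let $V$ be their span and $P_V$ the orthogonal projection onto $V$. Given labels $y_{ti}$, we consider

$$\min_{u\in V,\;v_1,\dots,v_T}\ \frac1N\sum_{t,i}\Big(u(x_{ti})+\sum_jv_{tj}\Phi_j(x_{ti})-y_{ti}\Big)^2+\beta\|u\|^2+\gamma\sum_t\|v_t\|_1 .\tag{1}$$

This is the EMTL objective with one change: the shared function is penalized in the RKHS norm, whereas [3] uses the empirical norm. Only Theorem 3 depends on this choice.

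**Algorithm 1** Learning With Pooled Eigenfunctions

1. Each task diagonalizes its Gram matrix and keeps its top $m$ eigenfunctions.
2. The retained functions are merged into one dictionary.
3. The convex problem (1) is solved.

### C. Assumptions

The leverage function, effective dimension, and maximal leverage are

$$\ell_\lambda(x)=\langle K_x,(L+\lambda)^{-1}K_x\rangle,\qquad \mathcal N(\lambda)=\int\ell_\lambda\,d\rho,\qquad \mathcal N_\infty(\lambda)=\operatorname*{ess\,sup}_\rho\ell_\lambda\le\frac1\lambda .$$

**Throughout, we assume $\rho_t\le B\rho$ for all $t$.** Heterogeneity is measured by

$$h^2=\frac1T\sum_t\chi_t^2\le B,\qquad \chi_t=\|d\rho_t/d\rho-1\|_\rho .$$

Each result also uses one of the following conditions.

- **(P)** $K(x,x')\ge\kappa>0$ for all $x,x'$.
- **(M)** $K(x,x)\ge\kappa>0$ almost everywhere, $\rho_t\ge\rho/B$ for all $t$, and $\tau\mathcal N_\infty(\tau)\le\kappa/4$ for some $\tau\in(0,1]$.
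- **(R)** $\rho_t\ge\rho/B$ for all $t$, and for some $\alpha>1$ we have $B^{-1}\lambda^{-1/\alpha}\le\ell_\lambda(x)\le B\lambda^{-1/\alpha}$ for almost every $x$ and all $\lambda\in(0,1]$.

Condition (R) implies (M), because $K(x,x)\ge\ell_1(x)$ and $\alpha>1$. Section V verifies the conditions for standard kernels.

Positive constants $c,C$ may change from line to line. They depend only on the parameters $B,\kappa,\tau,\alpha$ of the conditions in use. For $\delta\in(0,1)$, put $\Lambda=\log(eN/\delta)$.

### D. Time Complexity

Forming the dictionary takes $O(Tn^3)$ operations and no kernel evaluations between tasks. Evaluating it directly on all inputs takes $O(N^2)$ kernel evaluations. Our results concern the number of functions retained, and we claim no running-time advantage over Nyström methods.

## IV. Theoretical Analysis

*Definition 1 (Dictionary Error):* The error of $V$ is

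$$\omega(V)=\sup_{\|f\|\le1}\|f-P_Vf\|_\rho^2=\sup\{\|f\|_\rho^2:\ f\perp V,\ \|f\|\le1\}.$$

The min–max principle gives $\omega(V)\ge\lambda_{mT+1}$. Since $\lambda_j\phi_j\otimes\phi_j\preceq L$, we also have $\|\phi_j-P_V\phi_j\|^2\le\omega(V)/\lambda_j$. Thus $V$ nearly contains every population eigenfunction whose eigenvalue is well above $\omega(V)$.

### A. A Bounded Number of Eigenfunctions per Task

***Theorem 1:*** Assume (P) or (M). There are constants $m_0$ and $C$, with $m_0=1$ under (P), such that the following hold for all $m\ge m_0$, $n\ge1$, and $\lambda>0$.

(a) If $T\ge C\Lambda^2(1+\mathcal N(\lambda))$ and $N\ge C\Lambda^3\mathcal N_\infty(\lambda)$, then with probability at least $1-\delta$,

$$\omega(V)\le C\lambda\Big(1+\frac{\Lambda nh^2}{T}\Big).\tag{2}$$

(b) If all $\rho_t$ are equal, $T\ge C(1+\mathcal N(\lambda))$, and $n\ge C+\mathcal N_\infty(\lambda)$, then $\omega(V)\le\lambda$ with probability at least $1-e^{-T/C}$.

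The proof uses two concentration lemmas and two lemmas about a single task.

*Lemma 1 (Operator Bernstein Inequality [23], [24]):* Let $X_i$ be finitely many independent centered Hilbert–Schmidt operators with $\|X_i\|\le R$. Suppose that $\|\sum\mathbb EX_iX_i^*\|\le v$, $\|\sum\mathbb EX_i^*X_i\|\le v$, and $\sum\mathbb E\|X_i\|_2^2\le w$. With probability at least $1-\eta$,

$$\Big\|\sum X_i\Big\|\le C(\sqrt{vu}+Ru),\qquad u=\log\frac{2+w/v}{\eta},$$

where $C$ is absolute.

This form follows from [23, Th. 7.3.1] by adding a rank-one term of norm $v$ to the variance bound. It passes to Hilbert spaces by finite-rank approximation.

*Lemma 2:* Let $W_t$ be at most $T$ independent positive operators of rank at most $n$. For $\zeta>0$, put $G=\sum\mathbb EW_t+\zeta I$ and $r_t=\|G^{-1/2}W_tG^{-1/2}\|$. There is an absolute $c_0>0$ such that, if $\sum_t\mathbb E[r_t\mathbf 1\{r_t>c_0/\Lambda\}]\le1/4$, then with probability at least $1-\delta/2$,

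$$\sum_tW_t+\zeta I\succeq G/2 .$$

*Proof:* Let $R=c_0/\Lambda$ and $Y_t=G^{-1/2}W_tG^{-1/2}\mathbf 1\{r_t\le R\}$. Truncation changes the sum of the expectations by at most $1/4$ in norm. Lemma 1 applies to $Y_t-\mathbb EY_t$ with $v=R$ and $w=NR^2$. It bounds their sum by $1/4$ when $c_0$ is small. Restoring the truncated terms only increases the sum of the $Y_t$. ∎

*Lemma 3:* Assume (P) or (M). There are constants $a,g\in(0,1]$ and $m_0$, with $m_0=1$ under (P), for which each task has a number $\theta_t\in[g,1]$ with these properties.

- The distance from $\theta_t$ to the spectrum of $L_t$ is at least $g$.
- The projection $P_t=\mathbf 1(L_t>\theta_t)$ has rank between $1$ and $m_0$.
- If $(\mu_j,\psi_j)$ are the eigenpairs of $L_t$ and $P_tf=0$, then

$$\sum_{\mu_j>\theta_t}\big\|\psi_j\cdot(\mu_j-L_t)^{-1}f\big\|_{\rho_t}^2\ge a\|f\|_{\rho_t}^2 .\tag{3}$$

The product in (3) is pointwise, and the inverses act on $\ker P_t$.

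*Proof:* Assume (P). Testing the integral operator on the constant function gives $\mu_1\ge\kappa$. Its top $L^2(\rho_t)$-normalized eigenfunction $e$ can be chosen nonnegative. The eigenvalue equation gives $\kappa\int e\,d\rho_t\le\mu_1e(x)\le\int e\,d\rho_t$. Hence $\inf e\ge\kappa\sup e$, so $\kappa\le e\le1/\kappa$ and $\psi_1^2=\mu_1e^2\ge\kappa^3$.

For $u=ew$ orthogonal to $e$ in $L^2(\rho_t)$, the classical ground-state identity gives

$$\begin{aligned}\mu_1\|u\|_{\rho_t}^2-\iint K(x,x')u(x)u(x')
&=\frac12\iint K(x,x')e(x)e(x')\big(w(x)-w(x')\big)^2\\
&\ge\frac{\kappa^3}2\iint e(x)^2e(x')^2\big(w(x)-w(x')\big)^2=\kappa^3\|u\|_{\rho_t}^2 ,\end{aligned}$$

where the integrals are against $\rho_t\otimes\rho_t$. Take $g=\kappa^3/2$ and $\theta_t=\mu_1-g$. Since $\mu_1\le1$, (3) holds with $a=\kappa^3$.

Now assume (M), and put $s=\tau/B$. Since $L_t+s\succeq(L+\tau)/B$,

$$\|\mathbf 1(L_t\le s)K_x\|^2\le2s\langle K_x,(L_t+s)^{-1}K_x\rangle\le2\tau\ell_\tau(x)\le\kappa/2 .$$

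Thus $\sum_{\mu_j>s}\psi_j(x)^2\ge\kappa/2$ almost everywhere.

Let $s_0=s^{3/2}\sqrt\kappa/8$. At most $2/s_0$ eigenvalues are at least $s_0/2$. Therefore some $\theta_t\in[s_0/2,s_0]$ has distance at least $g=s_0^2/12$ from the spectrum, and $\operatorname{rank}P_t\le2/s_0$. For $\mu_j>s$ and $P_tf=0$,

$$\|\mu_j(\mu_j-L_t)^{-1}f-f\|_{\rho_t}\le(2s_0/s)\|f\|_{\rho_t}.$$

There are at most $1/s$ such indices, and $|\psi_j|,\mu_j\le1$. By the triangle inequality, the square root of the left side of (3) is at least $(\sqrt{\kappa/2}-\sqrt\kappa/4)\|f\|_{\rho_t}$. ∎

The next lemma shows that the retained eigenfunctions fluctuate in every direction, however small its eigenvalue is.

*Lemma 4:* In the setting of Lemma 3, let $m\ge m_0$ and

$$\Omega_t=\{\|\Delta_t\|_2\le g/2\},\qquad \hat P_t=\mathbf 1(\hat L_t>\theta_t),\qquad W_t=\hat P_t\mathbf 1_{\Omega_t}.$$

The range of $W_t$ lies in $V$. There is a constant $n_0$ such that

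$$\mathbb EW_t\succeq c\,(P_t+L_t/n)\qquad\text{for }n\ge n_0.\tag{4}$$

Moreover, on $\Omega_t$, for any $\lambda>0$ and $A=(L+\lambda)^{-1/2}$,

$$\|A(\hat P_t-P_t)\|\le C(\|A\Delta_t\|+\|\Delta_t\|).\tag{5}$$

*Proof:* We omit the subscript on $P,\hat P,\Delta,\Omega$, and $W$. On $\Omega$, Weyl's inequality gives $\operatorname{rank}\hat P=\operatorname{rank}P\le m$, which proves the first claim.

Complexify $\mathcal H$, and integrate along the rectangle with corners $\theta_t\pm i$ and $2\pm i$. On this contour, $|z|\ge g$ and $R_z=(z-L_t)^{-1}$ has norm at most $1/g$. On $\Omega$, the resolvent $\hat R_z=(z-\hat L_t)^{-1}$ has norm at most $2/g$, and

$$\hat P-P=\frac1{2\pi i}\oint R_z\Delta\hat R_z\,dz=\frac1{2\pi i}\oint\hat R_z\Delta R_z\,dz .\tag{6}$$

The identity $R_z=z^{-1}(I+L_tR_z)$ and the bound $\|AL_t\|\le\sqrt B$ now give (5).

Define the centered operator $U=(2\pi i)^{-1}\oint R_z\Delta R_z\,dz$, and put $D(f)=\oint\|\Delta R_zf\|\,|dz|$. Then $\|Uf\|\le CD(f)$. A second use of the resolvent identity gives

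$$\|(\hat P-P-U)f\|\le C\|\Delta\|D(f)\qquad\text{on }\Omega .$$

For fixed $w$, expand $\|\Delta\|_2^2\|\Delta w\|^2$ as a sum over four sample indices. At most $3n^2$ terms have nonzero expectation, and each is at most $4\|w\|_{\rho_t}^2/n^4$. Also, $\|R_zf\|_{\rho_t}\le\|f\|_{\rho_t}/g$, because $R_z$ commutes with $L_t$. Hence

$$\mathbb E\big[\|\Delta\|_2^2D(f)^2\big]\le C\|f\|_{\rho_t}^2/n^2 .$$

We have $\mathbf 1_{\Omega^c}\le4\|\Delta\|_2^2/g^2$ and $\mathbb E\|\Delta\|_2^2\le1/n$. Combining these bounds with $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$ yields

$$\mathbb E\langle f,Wf\rangle\ge\frac12\|Pf\|^2+\frac12\mathbb E\|Uf\|^2-\frac Cn\|Pf\|^2-\frac C{n^2}\|f\|_{\rho_t}^2 .\tag{7}$$

Let $f'=f-Pf$ and $w_j=(\mu_j-L_t)^{-1}f'$. The residue theorem gives

$$Uf'=\sum_{\mu_j>\theta_t}\psi_j\langle\psi_j,\Delta w_j\rangle .$$

Since $\langle\psi_j,L_tw_j\rangle=0$, each coefficient is the average of the centered variables $\psi_j(x_{ti})w_j(x_{ti})$. By (3), $\mathbb E\|Uf'\|^2\ge a\|f'\|_{\rho_t}^2/n$.

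Finally, $\mathbb E\|UPf\|^2\le C\|Pf\|^2/n$ and $\|f\|_{\rho_t}^2\le\|f'\|_{\rho_t}^2+\|Pf\|^2$. The right side of (7) is therefore at least

$$\Big(\frac12-\frac Cn\Big)\|Pf\|^2+\Big(\frac a{4n}-\frac C{n^2}\Big)\|f\|_{\rho_t}^2 ,$$

which proves (4). ∎

*Proof of Theorem 1(a):* In Steps 1 and 2, suppose that $n\ge n_0$. Put

$$\varepsilon=c_1/\Lambda,\qquad\lambda'=\lambda(1+C_1\Lambda nh^2/T),\qquad A=(L+\lambda')^{-1/2}.$$

We choose $c_1$ small, then $C_1$ large, and then the constant of the theorem large.

*Step 1: Removing influential tasks.* For a set $S$ of tasks, define

$$G_S=\sum_{t\in S}P_t+\frac Tn(L+\lambda'),\qquad J_S=\frac nT\sum_{t\in S}AP_tA .$$

Start with all tasks. While some $t\in S$ has $\|G_S^{-1/2}P_t\|^2>\varepsilon$, delete it. This procedure is deterministic and is used only in the proof. Each deletion multiplies $\det(I+J_S)$ by at most $1-\varepsilon$. Writing $J$ for the initial operator, there are at most $\varepsilon^{-1}\log\det(I+J)$ deletions.

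Let $Q=\mathbf 1(L\le\min\{\lambda,g/2\})$. Its range has codimension at most $2\mathcal N(\lambda)+2/g$. If $(\mu,\psi)$ is an eigenpair of $L_t$ with $\mu>\theta_t$, then $(\mu-L)Q\psi=Q(L_t-L)\psi$. For a unit vector $f$ in the range of $Q$,

$$|\langle f,(L_t-L)\psi\rangle|=\Big|\int f\psi\,d(\rho_t-\rho)\Big|\le\sqrt\lambda\,\chi_t .$$

Thus $\|Q\psi\|\le2\sqrt\lambda\chi_t/g$, and $\operatorname{tr}(QJQ)\le Cnh^2\lambda/\lambda'$. Also, $P_t\preceq L_t/g$ gives $\|J\|\le n/g$. Fischer's determinant inequality now yields

$$\log\det(I+J)\le C(1+\mathcal N(\lambda))\Lambda+Cnh^2\lambda/\lambda' .$$

By the choice of constants, at most $T/(2B)$ tasks are deleted. The remaining set $S$ therefore satisfies $\sum_{t\in S}L_t\succeq TL/2$.

*Step 2: Concentration.* In Lemma 2, use the operators $W_t$ of Lemma 4 for $t\in S$, with $\zeta=T\lambda'/n$. By (4), $G\succeq cG_S$. By (5),

$$r_t\le C\varepsilon+\frac{Cn}T\big(\|A\Delta_t\|^2+\|\Delta_t\|^2\big).$$

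In particular, $r_t\le Cn^2$ almost surely, since $\mathcal N_\infty(\lambda)\le N$.

Apply Lemma 1 to $A\Delta_t$ with $R=2\sqrt{\mathcal N_\infty(\lambda)}/n$ and $v=w=B\mathcal N(\lambda)/n$. Apply it also to $\Delta_t$, recalling that $\|\Delta_t\|\le1$. Outside an event of probability $cN^{-3}$,

$$r_t\le C\Big(\varepsilon+\frac{\Lambda(1+\mathcal N(\lambda))}T+\frac{\Lambda^2\mathcal N_\infty(\lambda)}N\Big)\le\frac{c_0}\Lambda .$$

The hypothesis of Lemma 2 follows. If $f\perp V$, then $W_tf=0$ for every $t$, so

$$\frac Tn\lambda'\|f\|^2\ge\frac12\langle f,Gf\rangle\ge c\,\frac Tn\|f\|_\rho^2 .$$

This is (2).

*Step 3: Small tasks.* Suppose that $n<n_0$. We construct independent $z_t\in V$ with $\mathbb Ez_t\otimes z_t\succeq cL_t$.

Under (M), enlarge $m_0$ to at least $n_0$ and take $z_t=K_{x_{t1}}$.

Under (P), apply the first part of the proof of Lemma 3 to the empirical measure. The top empirical eigenfunction is a multiple of $z_t=\sum_iw_iK_{x_{ti}}$ with $w_i\in[\kappa,1]$. Fix $f$, and let $q$ be a median of $|f|$ under $\rho_t$.

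- One of the sets $\{f\ge q\}$ and $\{f\le-q\}$ has mass at least $1/4$. Restricting all inputs to it gives $\mathbb E\langle z_t,f\rangle^2\ge4^{-n}\kappa^2q^2$.
- If $|f(x_{t1})|>2nq/\kappa$ and all other $|f(x_{ti})|\le q$, then $|\langle z_t,f\rangle|\ge\kappa|f(x_{t1})|/2$. Hence $\mathbb E\langle z_t,f\rangle^2\ge2^{-n-1}\kappa^2\int_{|f|>2nq/\kappa}f^2d\rho_t$.

Together, these bounds give $\mathbb E\langle z_t,f\rangle^2\ge c\|f\|_{\rho_t}^2$.

In both cases, use Lemma 2 with $W_t=z_t\otimes z_t$ and $\zeta=T\lambda$. Here $G\succeq cT(L+\lambda)$ and $r_t\le C\mathcal N_\infty(\lambda)/T\le c_0/\Lambda$. As before, $\omega(V)\le C\lambda$. ∎

*Proof of Theorem 1(b):* Use the same projection $P$ for all tasks. Put $\Gamma=P+(L+\lambda)/n$ and

$$\mathcal F=\{f:\langle f,\Gamma f\rangle=1,\ \|f\|_\rho^2\ge\lambda\|f\|^2\}.$$

Let $z_t$ be a uniformly chosen one of the eigenfunctions spanning the range of the operator $W_t$ of Lemma 4, with $z_t=0$ if $W_t=0$. By (4), $\mathbb E\langle z_t,f\rangle^2\ge c$ on $\mathcal F$. By (6), $|\langle z_t,f\rangle|\le\|Pf\|+CD(f)$.

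For $f\in\mathcal F$ and $w=R_zf$, we have $\|w\|_\rho^2+\lambda\|w\|^2\le Cn$, and hence $|w(x)|^2\le Cn\mathcal N_\infty(\lambda)$ almost everywhere. Therefore

$$\mathbb E\|\Delta_tw\|^4\le C\Big(\frac{\|w\|_\rho^4}{n^2}+\frac{\int|w|^4d\rho}{n^3}\Big)\le C .$$

Thus $\mathbb E\langle z_t,f\rangle^4\le C$. The Paley–Zygmund inequality gives $\mathbb E\min\{|\langle z_t,f\rangle|,1\}\ge c$ on $\mathcal F$.

By (5), $\mathbb E\|\Gamma^{-1/2}z_t\|^2\le C(1+\mathcal N(\lambda))$. Symmetrization and contraction bound the expected supremum over $\mathcal F$ of the deviation of

$$\frac1T\sum_t\min\{|\langle z_t,f\rangle|,1\}$$

from its mean by $C\sqrt{(1+\mathcal N(\lambda))/T}$. By the bounded differences inequality, this average is positive throughout $\mathcal F$ with probability at least $1-e^{-cT}$. No element of $\mathcal F$ is then orthogonal to $V$, so $\omega(V)\le\lambda$. ∎

### B. A Growing Number of Eigenfunctions per Task

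Theorem 1 does not improve with $m$. The next result shows that, under (R), the product $mT$ determines the error.

***Theorem 2:*** Assume (R). There are constants $m_0,c,C$, with $m_0=1$ if (P) also holds, such that the following is true for $m_0\le m\le n$. If all $\rho_t$ are equal, or if $n\le mT/(C\Lambda^2)$, then with probability at least $1-\delta$,

$$c\,(mT)^{-\alpha}\le\lambda_{mT+1}\le\omega(V)\le C\Big(\frac{\Lambda^3}{mT}\Big)^{\alpha}.\tag{8}$$

The constants of Lemma 4 deteriorate as more eigenfunctions are used. We therefore compare the empirical top-$m$ space with a somewhat smaller population eigenspace. For $s>0$, redefine

$$P_t=\mathbf 1(L_t>s),\qquad b_t(x)=L_t^{-1/2}P_tK_x,\qquad F_tf=L_t^{-1/2}P_t\hat L_tf=\frac1n\sum_if(x_{ti})b_t(x_{ti}).$$

Negative powers of $L_t$ act on the range of $P_t$.

*Lemma 5:* Under (R), $cs^{-1/\alpha}\le\|b_t(x)\|^2\le Cs^{-1/\alpha}$ almost everywhere, for all $s$ below a constant $s_*$. Moreover, $\lambda_j\asymp j^{-\alpha}$. Almost surely, the $j$th eigenvalues of $\hat L$ and of every $\hat L_t$ are at most $Cj^{-\alpha}$.

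*Proof:* The leverage function $\ell^t_s$ of $L_t$ is within a factor $B$ of $\ell_s$. The spectral theorem gives $\|b_t(x)\|^2\le2\ell_s^t(x)$ and $\|(I-P_t)K_x\|^2\le2s\ell_s^t(x)$. Hence, for $M\ge1$,

$$\ell^t_{Ms}(x)\le\|b_t(x)\|^2+\frac2M\ell_s^t(x).$$

Since $\alpha>1$, a large constant $M$ gives the lower bound for $s\le1/M$. The same argument applies to $L$. Integrating its conclusion against $\rho$ counts the eigenvalues above $s$ and proves $\lambda_j\asymp j^{-\alpha}$.

For $s\le1$, the range of $Q=\mathbf 1(L\le s)$ has codimension at most $Cs^{-1/\alpha}$, and $\operatorname{tr}(Q\hat L_tQ)\le2s\mathcal N_\infty(s)$. By interlacing, at most $Cs^{-1/\alpha}$ eigenvalues of $\hat L_t$ exceed $s$. The argument for $\hat L$ is identical. ∎

*Lemma 6:* Suppose that the $(m+1)$th eigenvalue of $\hat L_t$ is at most $s_0\le s/2$, and that

$$\varepsilon_t:=\|(L_t+s)^{-1/2}\Delta_t(L_t+s)^{-1/2}\|\le1/2 .$$

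Then every $f\perp V$ satisfies $\|F_tf\|^2\le24\,\varepsilon_t^2(s_0/s)\langle f,\hat L_tf\rangle$.

*Proof:* Let $\hat Q$ project onto the orthogonal complement of the eigenfunctions retained by task $t$. Put $Y=L_t^{-1/2}P_t\hat Q\hat L_t^{1/2}$. Then $F_tf=Y\hat L_t^{1/2}f$, and

$$L_tY-Y\hat L_t=-L_t^{-1/2}P_t\Delta_t\hat Q\hat L_t^{1/2}.$$

The left side has norm at least $(s-s_0)\|Y\|\ge s\|Y\|/2$. Since $L_t+s\preceq2(\hat L_t+s)$, we have $\|(L_t+s)^{1/2}\hat Q\|^2\le3s$. The right side therefore has norm at most $\sqrt2\,\varepsilon_t\sqrt{3s}\sqrt{s_0}$. ∎

*Proof of Theorem 2:* The lower bounds follow from Definition 1 and Lemma 5. For the upper bound, put

$$d=c_2m/\Lambda,\qquad s=d^{-\alpha},\qquad D=c_3mT/\Lambda^3,\qquad\lambda=D^{-\alpha}.$$

We choose $c_2$ small and then $c_3$ small. We may assume $D\ge1$, since $\omega(V)\le1$. If $s>s_*$, then $m\le C\Lambda$. Theorem 1(a) then applies to this $\lambda$, and $\Lambda nh^2/T\le C$ in both cases of the theorem. Hence we may assume $s\le s_*$.

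*Step 1: Functions orthogonal to $V$ have small sketches.* We have $d\Lambda\le c_2n$ and $D\Lambda\le c_3N$. Apply Lemma 1 with $R=v=Cd/n$ for each task, and with $R=v=CD/N$ for the pooled sample. With probability at least $1-\delta/2$,

$$\max_t\varepsilon_t^2\le\frac{Cd\Lambda}n\le\frac14,\qquad \frac12(L+\lambda)\preceq\hat L+\lambda\preceq\frac32(L+\lambda).\tag{9}$$

Take $s_0=Cm^{-\alpha}$ from Lemma 5. Then $\Lambda s_0/s\le Cc_2$. Summing Lemma 6 over tasks gives, for all $f\perp V$,

$$\sum_t\|F_tf\|^2\le Cc_2\frac{dT}n\big(\|f\|_\rho^2+\lambda\|f\|^2\big).\tag{10}$$

On the same event, one task alone gives $\omega(V)\le2B(s_0+s)\le C(\Lambda/m)^\alpha$. This proves (8) when $T\le C_2\Lambda^2$, for any fixed $C_2$. We now assume $T>C_2\Lambda^2$, with $C_2$ large.

*Step 2: The sketches control the $L^2$ norm.* Let $W_t=F_t^*F_t$. Independence within a task gives

$$\mathbb EW_t=\Big(1-\frac1n\Big)L_tP_t+\frac1n\int\|b_t(x)\|^2K_x\otimes K_x\,d\rho_t .$$

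Here $n\ge2$. With $\zeta=dT\lambda/n$, Lemma 5 shows that the operator $G$ of Lemma 2 satisfies

$$G\succeq c\Big(\sum_tL_tP_t+\frac{dT}n(L+\lambda)\Big).\tag{11}$$

Write $F_t^*=L_t^{1/2}P_t+\Delta_tL_t^{-1/2}P_t$ and $A=(L+\lambda)^{-1/2}$. Then

$$r_t\le Cq+\frac{Cn}{dT}\|A\Delta_tL_t^{-1/2}P_t\|^2,$$

where we may take $q=1/T$ if the distributions are equal and $q=Bn/(dT)$ in general. In particular, $r_t\le CN^2$ almost surely.

The last operator is the centered average of the terms $AK_{x_{ti}}\otimes b_t(x_{ti})$. Since $\int b_t\otimes b_t\,d\rho_t=P_t$, Lemma 1 applies with

$$R=C\sqrt{Dd}/n,\qquad v=C(D+d)/n,\qquad w=CDd/n .$$

Using $d\Lambda\le n$, outside an event of probability $cN^{-4}$ we obtain

$$r_t\le Cq+\frac{C(D+d)\Lambda}{dT}\le\frac{c_0}\Lambda .$$

Lemma 2 and (11) now give, with probability at least $1-\delta/2$ and for all $f$,

$$c\,\frac{dT}n\|f\|_\rho^2\le\sum_t\|F_tf\|^2+\frac{dT}n\lambda\|f\|^2 .\tag{12}$$

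The constants $C$ in (10) and $c$ in (12) do not depend on $c_2$. For small $c_2$, the two inequalities imply $\|f\|_\rho^2\le C\lambda\|f\|^2$ for all $f\perp V$. ∎

### C. Prediction Error

Let $y_{ti}=f_t(x_{ti})+\xi_{ti}$, with independent $N(0,\sigma^2)$ errors that are independent of the inputs. For a tuple $\mathbf f=(f_1,\dots,f_T)$, write $\|\mathbf f\|_N^2=N^{-1}\sum_{t,i}f_t(x_{ti})^2$. Let $(\hat u,\hat v)$ solve (1), with fitted task functions $\hat{\mathbf f}$.

***Theorem 3:*** Assume (R). Let $\beta\in(0,1]$, $N\ge C\Lambda\beta^{-1/\alpha}$, and $\gamma\ge C\sigma T^{-1}\sqrt{\Lambda/n}$.

(a) With probability at least $1-\delta-\Pr\{\omega(V)>\beta\}$, every tuple of the form $f_t^\circ=f_0+\sum_jv_{tj}\Phi_j$, with arbitrary $f_0\in\mathcal H$, satisfies

$$\|\hat{\mathbf f}-\mathbf f\|_N^2\le C\Big(\|\mathbf f^\circ-\mathbf f\|_N^2+\beta\|f_0\|^2+\frac{\sigma^2(\beta^{-1/\alpha}+\Lambda)}N+\gamma\sum_t\|v_t\|_1\Big).\tag{13}$$

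(b) Suppose that all $f_t=f_0\in\mathcal H$ and that the $v_t$ are fixed at zero in (1). With the same probability,

$$\|\hat u-f_0\|_\rho^2\le C\Big(\beta\|f_0\|^2+\frac{\sigma^2(\beta^{-1/\alpha}+\Lambda)}N\Big).$$

(c) In the model of (b), every estimator $\tilde u$ with values in $V$ satisfies $\sup_{\|f_0\|\le1}\mathbb E\|\tilde u-f_0\|_\rho^2\ge c(mT)^{-\alpha}$.

*Proof:* By Lemma 1, the pooled inequality in (9) holds at level $\beta$ with probability at least $1-\delta/3$. Condition on inputs for which it holds and $\omega(V)\le\beta$. Let $\mathbf f^V$ be $\mathbf f^\circ$ with $f_0$ replaced by $u=P_Vf_0$. Then $\|\mathbf f^V-\mathbf f^\circ\|_N^2\le3\beta\|f_0\|^2$.

Let $S:V\to(\mathbb R^N,\|\cdot\|_N)$ be the evaluation map. Put $H=S(S^*S+\beta)^{-1}S^*$ and $q=\langle\xi,H\xi\rangle_N$. We have $\|H\xi\|_N^2\le q$ and $\|S^*(I-H)\xi\|^2\le\beta q$. Lemma 5 gives $\operatorname{tr}H\le C\beta^{-1/\alpha}$. Gaussian concentration therefore gives $q\le C\sigma^2(\beta^{-1/\alpha}+\Lambda)/N$ with probability at least $1-\delta/3$.

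There are at most $N^2$ task-specific design columns, each of Euclidean norm at most $\sqrt n$. With probability at least $1-\delta/3$, all their empirical inner products with $(I-H)\xi$ are at most $\gamma/2$ in absolute value. Splitting $\xi=H\xi+(I-H)\xi$ gives

$$2\langle\xi,\hat{\mathbf f}-\mathbf f^V\rangle_N\le2\sqrt q\big(\|\hat{\mathbf f}-\mathbf f^V\|_N+\sqrt\beta\|\hat u-u\|\big)+\gamma\sum_t\|\hat v_t-v_t\|_1 .$$

Comparing the objective at $(\hat u,\hat v)$ and $(u,v)$, we get

$$\begin{aligned}\|\hat{\mathbf f}-\mathbf f\|_N^2+\beta\|\hat u\|^2\le{}&\|\mathbf f^V-\mathbf f\|_N^2+\beta\|u\|^2+2\gamma\sum_t\|v_t\|_1\\&+2\sqrt q\big(\|\hat{\mathbf f}-\mathbf f^V\|_N+\sqrt\beta\|\hat u-u\|\big).\end{aligned}$$

Young's inequality proves (13), with $\beta\|\hat u\|^2$ added on the left. Part (b) follows from the same bound and $L\preceq2(\hat L+\beta)$.

For (c), the functions $\phi_j/\sqrt{\lambda_j}$, $j\le2mT$, are orthonormal in $L^2(\rho)$. Their squared distances from $V$ sum to at least $mT$. The law of $V$ does not depend on the target, so some target $\phi_j$ has risk at least $\lambda_{2mT}/2$. ∎

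For fixed $\sigma$, the minimax rate over the unit ball with $N$ samples is $N^{-\alpha/(\alpha+1)}$ [25]. Take $\beta$ equal to this rate and fix $\delta$. Under the hypotheses of Theorem 2, the shared function in (b) is learned at this rate once

$$m\ge C\Lambda^3\,\frac{N^{1/(\alpha+1)}}T .$$

Part (c) shows that $m\ge cN^{1/(\alpha+1)}/T$ is necessary.

If (P) also holds and the input distributions are equal, Theorem 1(b) removes the logarithms. For $T\le n^\alpha/C$, one eigenfunction per task attains the pooled rate when $T\ge Cn^{1/\alpha}$, with probability at least $1-\delta-e^{-T/C}$. It cannot attain that rate when $T=o(n^{1/\alpha})$.

## V. Examples

### A. Gaussian Kernel

The experiments in [3] use the Gaussian kernel. On a fixed bounded subset of $\mathbb R^p$ and at a fixed bandwidth, it satisfies (P). Its eigenvalues obey $\lambda_j\le Ce^{-cj^{1/p}}$ uniformly in $\rho$ [26], so $\mathcal N(\lambda)\le C\log^p(e/\lambda)$ for $\lambda\le1$. The constants here depend on the set and the bandwidth.

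Taking $\lambda=C\Lambda^3/N$ in Theorem 1(a) gives, for $m=1$ and $T\ge C\Lambda^{p+2}$,

$$\omega(V)\le C\Big(\frac{\Lambda^3}{nT}+\frac{\Lambda^4h^2}{T^2}\Big)$$

with probability at least $1-\delta$. For any common input distribution, polylogarithmically many tasks therefore suffice to reach accuracy $1/(nT)$ up to logarithms.

### B. Sobolev and Matérn Kernels

Suppose that $\mathcal H$ is norm-equivalent to the Sobolev space of order $r>p/2$ on a bounded Lipschitz domain in $\mathbb R^p$. Suppose also that all task densities lie between two positive constants. Then (R) holds with $\alpha=2r/p$. To see this, use

$$\ell_\lambda(x)=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_\rho^2+\lambda\|f\|^2}.$$

The interpolation inequality $\|f\|_\infty\le C\|f\|_\rho^{1-1/\alpha}\|f\|^{1/\alpha}$ gives the upper bound. A smooth bump of radius $\lambda^{1/(2r)}$ centered at $x$ gives the lower bound. Matérn kernels also satisfy (P), so $m_0=1$ for them.

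### C. General Mercer Kernels

Let $K$ be continuous on a compact metric space, with $K(x,x)>0$, and fix $\rho$. As $\lambda\downarrow0$, the continuous function $\lambda\ell_\lambda(x)$ decreases to the squared norm of the projection of $K_x$ onto $\ker L$. This limit is zero on the support of $\rho$, since functions in $\ker L$ vanish there. By Dini's theorem, the convergence is uniform on the support. Thus (M) holds whenever $\rho_t\ge\rho/B$, and $m_0$ depends only on $K$, $\rho$, and $B$.

One cannot always take $m_0=1$. Let $K(x,x')=\mathbf 1\{x=x'\}$ on two points of masses $2/3$ and $1/3$. By Hoeffding's inequality, with probability at least $1-Te^{-n/18}$ every task's top eigenfunction is the indicator of the heavier point. In that case $\omega(V)=1/3$ for $m=1$.

### D. Sensitivity to Task Heterogeneity

The factor $nh^2/T$ in (2) grows with the task size. The following theorem shows that this effect is real: systematic differences between tasks can mask their sampling fluctuations.

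***Theorem 4:*** For each $\alpha>1$, there is a kernel satisfying (P) with the following property. Let $m=1$, $T\ge2$, $\epsilon\in(0,1/2]$, and $n\epsilon^2\ge CT\log T$. There are distributions satisfying (R), with $h\le\epsilon$, for which

$$\omega(V)\ge c\min\Big\{1,\ T^{-\alpha}\,\frac{n\epsilon^2}T\Big\}$$

with probability at least $1/2$. All constants depend only on $\alpha$.

*Proof:* On $\mathbb R/\mathbb Z$, take

$$K(x,x')=\frac34+2\sum_{j\ge1}\nu_j\cos2\pi j(x-x'),$$

where $\nu_j\propto j^{-\alpha}$ and $\sum_j\nu_j=1/8$. Then $1/2\le K\le1$. The function $e_j(x)=\sqrt2\cos2\pi jx$ has $\|e_j\|^2=1/\nu_j$.

Let $\rho_t$ have density $1+\epsilon\cos2\pi k_tx$, where $k_t=T+t$. Then $h\le\epsilon$. Under the uniform measure, the leverage function is constant and of order $\lambda^{-1/\alpha}$. All our densities lie in $[1/2,3/2]$, so (R) follows.

Let $(\mu_t,\psi_t)$ be the top eigenpair of $L_t$. By the proof of Lemma 3, it is simple, $\mu_t\ge1/2$, and $\psi_t\ge c$. Simplicity makes $\psi_t$ periodic with period $1/k_t$. For $j\in\mathcal I=\{1,T+1,\dots,2T\}$, it follows that $\int e_j\psi_t\,d\rho_t=0$ unless $j=k_t$. The remaining integral $a_t$ satisfies, by the eigenvalue equation,

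$$a_t\Big(1-\frac{\nu_{k_t}}{\mu_t}\Big)=\epsilon\sqrt2\int\psi_t(x)\cos^2(2\pi k_tx)\,dx .$$

Hence $a_t\ge c\epsilon$.

Let $\hat\psi_t$ be the top empirical eigenfunction. The Davis–Kahan inequality gives $\|\hat\psi_t-\psi_t\|\le C\|\Delta_t\|$ for the appropriate sign. A function $f$ is orthogonal to $\hat\psi_t$ exactly when $\langle\hat L_tf,\hat\psi_t\rangle=0$. For $j\in\mathcal I$, write

$$\langle\hat L_te_j,\hat\psi_t\rangle=a_t\mathbf 1\{j=k_t\}+E_{tj},\qquad E_{tj}=\langle\Delta_te_j,\psi_t\rangle+\langle\hat L_te_j,\hat\psi_t-\psi_t\rangle .$$

Each of the following bounds holds with probability at least $7/8$.

1. The matrix $(\langle\Delta_te_j,\psi_t\rangle)_{t,j}$ has norm at most $C\sqrt{T\log T/n}$. This follows from Lemma 1 with $R=C\sqrt T/n$, $v=CT/n$, and $w=CT^2/n$.
2. We have $\max_t\|\Delta_t\|^2\le C\log T/n$, again by Lemma 1.
3. We have $\sum_{t,j}\|\hat L_te_j\|^2\le CT$. Indeed, Bessel's inequality gives $\sum_j\|L_te_j\|^2\le9/4$, while $\sum_j\mathbb E\|\Delta_te_j\|^2\le CT/n\le C$. Markov's inequality applies.
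4. We have $\sum_tE_{t1}^2\le CT/n$, by Markov's inequality and $|E_{t1}|\le C\|\Delta_t\|$.

The first three bounds give $\|E\|\le C\sqrt{T\log T/n}\le\frac12\min_ta_t$. The $T$ orthogonality equations for

$$f=e_1+\sum_{t=1}^Tw_te_{k_t}$$

therefore have a solution, and the fourth bound gives $\sum_tw_t^2\le CT/(n\epsilon^2)$. This $f$ is orthogonal to $V$ and satisfies

$$\|f\|_\rho^2\ge\frac12,\qquad\|f\|^2\le C\Big(1+\frac{T^{\alpha+1}}{n\epsilon^2}\Big).$$

The claim follows from Definition 1. ∎

For this kernel and $m=1$, combine Theorems 1 and 4 with $\omega(V)\ge\lambda_{T+1}$. Among densities in $[1/2,3/2]$ with $h\le\epsilon$, the worst-case error is, up to logarithms,

$$\min\Big\{1,\ T^{-\alpha}\Big(1+\frac{n\epsilon^2}T\Big)\Big\}.$$

## VI. Conclusion

We have shown why the truncated eigenfunctions of different tasks can help one another even when they estimate the same population functions. Under our kernel and density-ratio conditions, their sampling errors span a nearly optimal approximation space, provided that the input distributions are equal or the tasks are not too large. For Sobolev kernels, the number of eigenfunctions needed for the pooled minimax rate can then be divided evenly among the tasks, up to logarithms.

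Three questions remain open. The logarithms in Theorem 2 may be removable when $n$ is large, as they are in Theorem 1(b). We have not determined the error for different input distributions when $m$ grows and $n$ exceeds $mT$. Finally, our bound for predictors with task-specific corrections is in the empirical norm, and an out-of-sample version would require further analysis.
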